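# Stochastic differential equations and optimal control with fractional G-Brownian motion: the critical Hurst index 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study differential equations with smooth bounded coefficients driven by a fractional G-Brownian motion with Hurst index $1/4<H<1/2$. We first show that their smooth approximations converge after an explicit renormalization. Without it, they converge in capacity from every initial point if and only if $H>1/3$ or certain Lie brackets of length three vanish. The reason is that, for $H\le 1/3$, volatility ambiguity generates unbounded drift ambiguity along these brackets. Next we compute the bounded drift ambiguity that survives when piecewise constant volatilities are confined to a band shrinking at a critical rate. An application to optimal drift control and an example are given.

**MR(2020) Subject Classification** 60G65; 60G22; 60L20; 93E20

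## §1 Introduction

A model of a noisy system may depart from Brownian motion in two ways. The noise may have memory, and its volatility may be ambiguous in the sense of Knight. Each feature has its own calculus. This paper shows that together they produce an effect which neither produces alone.

First, let us recall the two theories. Drift ambiguity in continuous time was formulated by Chen and Epstein [5]. Volatility ambiguity is described by Peng's G-Brownian motion [15] (see also Epstein and Ji [8]), whose natural random variables are the quasi-continuous ones (Denis et al. [7]). Memory is commonly described by fractional Brownian motion. Coutin and Qian [6] showed that the equations it drives have canonical solutions when $H>1/4$, and that their construction breaks down for $H\le1/4$.

Second, W. Chen [4] proposed a fractional G-Brownian motion. At the end of their paper on control with G-Brownian motion, Fei and Fei [9] asked how equations driven by this process are to be characterized, and proposed the associated control problem. Biagini et al. [2] gave a rigorous multi-dimensional definition and a pathwise calculus for $H>1/2$. For $H=1/2$, the rough path lift and the Wong–Zakai theorem are due to Geng et al. [12] and Peng and Zhang [16]. We know of no corresponding result for $H<1/2$.

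Third, one might expect the classical threshold $1/4$ to persist. It does not. For $1/4<H<1/2$, coefficients of class $C_b^\infty$, and a compact convex set $\Sigma$ of positive definite covariances, we prove the following.

* The equation with noise fields $g_1,\dots,g_d$ is well posed from every initial point if and only if $H>1/3$ or
$$\sum_{i,j}\gamma^{ij}[g_i,[g_j,g_k]]\equiv0\quad\text{for all }\gamma\in\Sigma-\Sigma\text{ and all }k.\tag{1.1}$$
Four natural meanings of "well posed" give this same criterion (Theorem 4.4). An explicit counterterm always restores convergence (Theorem 3.5).
* For $H\le1/3$, the solutions under piecewise constant adapted volatilities approximate solutions with an arbitrary additional drift along the fields in (1.1) (Theorem 4.3).
* Suppose that the volatility is revised every $h$ units of time within a band of width $h^{1-3H}$ if $H<1/3$, or $|\log h|^{-1/2}$ if $H=1/3$. As $h\to0$ the volatility ambiguity disappears and leaves an explicit bounded drift ambiguity (Theorem 4.5).
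* If $H\le1/3$ and the fields in (1.1) are bracket generating, no bounded drift control affects the worst-case expectation of a bounded Lipschitz terminal cost (Theorem 5.2).

Next, we describe the mechanism. The third iterated integral of the noise contains the integral of the covariance against a fractional process of index $3H$. This process has bounded variation only if $3H>1$. Otherwise an adapted volatility can exploit its predictable oscillations.

Bracket drifts were obtained by Sussmann [17] and Friz and Oberhauser [10] from specially designed approximations. Here the approximation is an ordinary mollification and the drift comes from the prior. Counterterms for rough paths are studied in general by Bruned et al. [3], and Hairer [13] found bracket noises for attenuated fractional Brownian motion with $H\le1/4$. Lifts not defined by mollification, such as that of Nualart and Tindel [14], are a separate matter. Our negative results concern solutions that agree with the Wong–Zakai solution under piecewise constant volatility.

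The paper is arranged as follows. Section 2 collects preliminaries. Section 3 constructs the solutions. Section 4 derives the drift ambiguity and the sharp criterion. Section 5 treats optimal control and an example, and Section 6 concludes.

## §2 Preliminaries

The horizon is $1$. Let $\Sigma$ be a compact convex set of positive definite $d\times d$ matrices, and fix $\Lambda\in\Sigma$. Let $W$ be a $d$-dimensional Brownian motion under $P$, with augmented filtration $(\mathcal F_t)$. The set $\mathcal A$ of progressive $\Sigma$-valued processes is complete for the metric of $L^2(dt\times P)$. Put $B^a=\int_0^\cdot a^{1/2}dW$.

By [7], the canonical process $B$ on $\Omega=C_0([0,1];\mathbb R^d)$ is a G-Brownian motion for the expectation and capacity
$$\hat{\mathbb E}[\xi]=\sup_{a\in\mathcal A}E\,\xi(B^a),\qquad c(A)=\sup_{a\in\mathcal A}P(B^a\in A).$$
We write $\xi[a]=\xi(B^a)$ and $\|\xi\|_p=\hat{\mathbb E}[|\xi|^p]^{1/p}$. Along $B^a$, G-Itô integrals are Itô integrals and $d\langle B\rangle_t=a_tdt$. The spaces $L_G^p$ and $M_G^p$ are as in [15].

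A map from $\Omega$ to a Polish space is *quasi-continuous* if it is continuous outside open sets of arbitrarily small capacity. We use two facts.

**(Q1)** Elements of $L^p_G$ are quasi-continuous [7]. Quasi-continuous maps that are Cauchy in capacity converge in capacity to a quasi-continuous map, by the Borel–Cantelli argument. In particular, elements of $M^2_G$ are quasi-continuous maps into $L^2(0,1)$.

**(Q2)** If $\xi$ is quasi-continuous, then $a\mapsto\xi[a]$ is continuous in probability and the laws of $\xi[a]$ are tight. Indeed, $B^a$ has both properties, and $\xi$ is continuous on compact sets whose complements have small capacity.

A *step process* is an adapted process that is constant on each cell $[jh,(j+1)h)$ for some mesh $h=2^{-n}$. Let $\mathcal A_0$ be the set of step processes in $\mathcal A$. Call $a\in\mathcal A_0$ *interior* if its values lie in a compact subset of the relative interior of $\Sigma$. By convexity, interior step processes are dense in $\mathcal A$.

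**Definition 2.1** ([2]) For $0<H<1/2$, the fractional G-Brownian motion is $B^H_t=\int_0^tK_t(v)dB_v$. Here $K_t(v)=0$ for $t\le v$, and otherwise
$$K_t(v)=d_H\Big[(v/t)^{\frac12-H}(t-v)^{H-\frac12}+(\tfrac12-H)v^{\frac12-H}\int_v^ty^{H-\frac32}(y-v)^{H-\frac12}dy\Big],$$
where $d_H>0$ normalizes $\int_0^1K_1(v)^2dv=1$.

We write $\|\cdot\|$ for the norm of $L^2((0,1)^n)$, and $y_{s,t}=y_t-y_s$ for a path $y$. Since $K$ is the kernel of fractional Brownian motion, $\|K_{s,t}\|\le|t-s|^H$. The definition also gives, for $t>v$,
$$\partial_tK_t(v)=-d_H(\tfrac12-H)(v/t)^{\frac12-H}(t-v)^{H-\frac32},\qquad K_t(v)=d_H(t-v)^{H-\frac12}\Big(1+O\big(\tfrac{t-v}{v}\big)\Big).\tag{2.1}$$
In particular $|\partial_t^jK_t(v)|\le C(t-v)^{H-1/2-j}$ for $j=1,2$.

Our controlled system is
$$dx(t)=f(x(t))u(t)dt+\sum_{i=1}^dg_i(x(t))dB^{H,i}_t,\qquad x(0)=x_0\in\mathbb R^m.\tag{2.2}$$
A constant $u$ gives an uncontrolled equation. The following assumption is in force throughout.

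**Assumption 2.2** We have $1/4<H<1/2$. The maps $f:\mathbb R^m\to\mathbb R^{m\times l}$ and $g_i:\mathbb R^m\to\mathbb R^m$ are smooth and bounded, with all derivatives bounded. The control $u$ belongs to the set $\mathcal U$ of processes in $M^2_G$ with values in a fixed compact set $\mathbf U\subset\mathbb R^l$.

Take a probability density $\rho\in C_c^\infty(0,1)$ and put
$$k^\varepsilon_t=\int\rho(y)K_{t-\varepsilon y}\,dy,\qquad X^\varepsilon_t=\int_0^tk^\varepsilon_t(v)dB_v.$$
Thus $X^\varepsilon$ is the adapted mollification of $B^H$. Let $x^\varepsilon$ solve the ordinary differential equation obtained from (2.2) by replacing $B^H$ with $X^\varepsilon$. Solutions are regarded as elements of $C([0,1];\mathbb R^m)$. Since $\dot X^\varepsilon\in M_G^2$, the path $x^\varepsilon$ is quasi-continuous.

Fix $1/4<\beta<\alpha<\min(H,1/3)$. Let $\mathscr C^\beta$ be the space of weakly geometric $\beta$-Hölder rough paths $\mathbf X=(\mathbf X^1,\mathbf X^2,\mathbf X^3)$, with distance
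$$\max_{n\le3}\ \sup_{s<t}\frac{|\mathbf X^n_{s,t}-\mathbf Y^n_{s,t}|}{(t-s)^{n\beta}}.$$
All our random paths have a better Hölder exponent, so they lie in a Polish subspace.

Let $\mathfrak L$ be the span of the tensors $[e_i,[e_j,e_k]]$. Let $w\mapsto g_w$ be the linear map on $\mathfrak L$ that sends this tensor to the vector field $[g_i,[g_j,g_k]]$. For $D\in C^{3\beta}([0,1];\mathfrak L)$, adding $D_{s,t}$ to $\mathbf X^3_{s,t}$ defines $\mathbf X+D\in\mathscr C^\beta$. For a symmetric matrix $\gamma$ and $z\in\mathbb R^d$, set (omitting tensor signs)
$$\ell(\gamma,z)=\tfrac12\sum\gamma^{ij}z^k[e_i,[e_j,e_k]]=\tfrac12\sum\gamma^{ij}z^k(e_ie_je_k-2e_ie_ke_j+e_ke_ie_j).\tag{2.3}$$
Put $\Sigma_0=\operatorname{span}(\Sigma-\Sigma)$ and $\mathcal L=\operatorname{span}\ell(\Sigma_0,\mathbb R^d)$. Condition (1.1) says that $g_w\equiv0$ for all $w\in\mathcal L$.

We quote the following results from Friz and Victoir [11, Chapters 10 and 12, Appendix A]. For (ii), see also [10].

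**Lemma 2.3**

(i) *For $\mathbf X\in\mathscr C^\beta$ and $u\in L^2(0,1)$, the equation $dx=f(x)u\,dt+g(x)d\mathbf X$ has a unique solution $S(\mathbf X,u)$. It is uniformly continuous in $(x_0,\mathbf X,u)$ on bounded sets. For lifts of smooth paths it is the ordinary solution.*

(ii) *If $\nu\in\bigcap_{p<\infty}L^p(0,1;\mathfrak L)$, then $S(\mathbf X+\int_0^\cdot\nu,u)$ solves the same equation with the additional drift $g_{\nu_t}(x)dt$.*

(iii) *Suppose that the $n$-th levels of two continuous random rough paths are $O((t-s)^{n\alpha})$ in every $L^p$, and that their differences are $O(\epsilon(t-s)^{n\alpha})$. Then in every $L^p$ their $\mathscr C^\beta$ norms are $O(1)$ and their distance is $O(\epsilon)$.*

For $F\in L^2((0,1)^n)$, let $I_n(F)$ be the integral of $F$ against $dB_{v_1}\otimes\dots\otimes dB_{v_n}$, defined as the sum of the iterated Itô integrals over the $n!$ orderings of the variables.

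**Lemma 2.4** *For $p\ge2$ we have $\|I_n(F)\|_p\le C\|F\|$. If $M_i=I_1(\phi_i)$, then*
$$M_1\otimes M_2=I_2(\phi_1\otimes\phi_2)+\int\phi_1\phi_2\,a\,dr,$$
$$M_1^iM_2^jM_3^k=I_3(\phi_1\otimes\phi_2\otimes\phi_3)^{ijk}+M_3^k\!\int\!\phi_1\phi_2a^{ij}dr+M_2^j\!\int\!\phi_1\phi_3a^{ik}dr+M_1^i\!\int\!\phi_2\phi_3a^{jk}dr.$$

*Proof.* Since $\Sigma$ is bounded, the Burkholder and Minkowski inequalities give $\|\int\Phi\,dB\|_p^2\le C\int\|\Phi_v\|_p^2dv$ for adapted $\Phi$. Iteration gives the bound. The identities are Itô's product rule. ∎

## §3 Equations driven by fractional G-Brownian motion

A *kernel* is a measurable function $k_t(v)$, for $t\in[0,2]$ and $v\in(0,1)$, that vanishes for $t\le v$ and is $C^1$ in $t>v$. A dot denotes $\partial_t$. Let $N_\theta(k)$ be the least $N$ such that
$$\|k_{s,t}\|\le N(t-s)^\theta,\qquad\|\dot k_t1_{(0,s)}\|\le N(t-s)^{\theta-1}\qquad(s<t),$$
$$|k_t(v)|\le N(t-v)^{\theta-1/2}\qquad(v<t\le2v).$$

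**Lemma 3.1** *For $0<\theta\le H$ and $\varepsilon\le1$, we have $N_\theta(K)<\infty$ and $N_\theta(k^\varepsilon-K)\le C\varepsilon^{H-\theta}$.*

*Proof.* The first claim follows from (2.1). Put $k=k^\varepsilon-K$. Then $\|k_{s,t}\|\le2\min(\varepsilon,t-s)^H$.

If $t-s\ge2\varepsilon$, the mean value theorem gives $\|\dot k_t1_{(0,s)}\|\le C\varepsilon(t-s)^{H-2}$. Otherwise this norm is at most $C(t-s)^{H-1}$, because
$$\|\dot k^\varepsilon_t\|=\varepsilon^{-1}\Big\|\int\rho'(y)(K_{t-\varepsilon y}-K_t)dy\Big\|\le C\varepsilon^{H-1}.$$

If $t-v\ge2\varepsilon$, then $|k_t(v)|\le C\varepsilon(t-v)^{H-3/2}$. If $t-v<2\varepsilon$ and $t\le2v$, then $|k^\varepsilon_t(v)|\le C\varepsilon^{-1}\int_v^t(y-v)^{H-1/2}dy$, so $|k_t(v)|\le C(t-v)^{H-1/2}$. Each of these bounds implies the required one. ∎

The splitting in the next lemma is the one used by Alòs et al. [1].

**Lemma 3.2** *Let $k$ be a kernel that is $C^1$ in all $t$, and let $0\le s<t\le1$. Let $\phi$ map $[s,t]$ to a Banach space, with $\phi_s=0$ and $\alpha$-Hölder constant $M$. Then*
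$$\Big(\int_0^1\Big|\int_s^t\phi_\tau\dot k_\tau(v)d\tau\Big|^2dv\Big)^{1/2}\le CMN_\alpha(k)(t-s)^{2\alpha}.$$

*Proof.* Normalize $M=N_\alpha(k)=1$. By Minkowski's inequality, the region $v<s$ contributes at most $\int_s^t(\tau-s)^{2\alpha-1}d\tau$. For $s\le v\le t$, the inner integral is
$$\phi_vk_{s,t}(v)+\int_v^t(\phi_\tau-\phi_v)\dot k_\tau(v)d\tau.$$
The first term has norm at most $(t-s)^{2\alpha}$.

For the second, choose $0<\theta<4\alpha-1$ and put $q=2\alpha+1-\theta$. By the Cauchy–Schwarz inequality, its square is at most $C(t-s)^\theta\int_v^t(\tau-v)^q\dot k_\tau(v)^2d\tau$. Moreover,
$$\int_s^\tau(\tau-v)^q\dot k_\tau(v)^2dv=q\int_0^{\tau-s}y^{q-1}\|\dot k_\tau1_{(s,\tau-y)}\|^2dy\le C(\tau-s)^{4\alpha-1-\theta}.$$
Integration in $\tau$ gives the result. ∎

With $k=k^\varepsilon$, define
$$F^n_{s,t}=\int_{s<\tau_1<\dots<\tau_n<t}\dot k_{\tau_1}\otimes\dots\otimes\dot k_{\tau_n}\,d\tau,\qquad b_{s,t}(r,v)=\int_s^tk_{s,\tau}(r)^2\dot k_\tau(v)d\tau,$$
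$$z^\varepsilon(r,v)=1_{v<r}\int_r^{2r}k_\tau(r)^2\dot k_\tau(v)d\tau,\qquad q_{s,t}=1_{v<r}\,b_{s,t}-1_{s\le r\le t}\,z^\varepsilon.$$
We use the mixed norms
$$|b|_{1,2}=\int\|b(r,\cdot)\|dr,\qquad |b|_{2,1}=\Big\|\int|b(r,\cdot)|dr\Big\|\le|b|_{1,2}.$$

**Lemma 3.3** *Uniformly in $\varepsilon\le1$, $n\le3$ and $0\le s<t\le1$,*
$$\|F^n_{s,t}\|\le C(t-s)^{n\alpha},\qquad|b_{s,t}|_{2,1}+|q_{s,t}|_{1,2}+|1_{s\le r\le t}z^\varepsilon|_{2,1}\le C(t-s)^{3\alpha}.$$
*The differences of these functions for two parameters $\varepsilon'\le\varepsilon$, possibly with different mollifiers, satisfy the same bounds with an extra factor $\varepsilon^{H-\alpha}$.*

*Proof.* We have $F^1_{s,t}=k_{s,t}$. Lemma 3.2 with $\phi_\tau=k_{s,\tau}$ bounds $F^2$. By Chen's identity,
$$F^2_{s,\tau'}-F^2_{s,\tau}=F^2_{\tau,\tau'}+k_{s,\tau}\otimes k_{\tau,\tau'}.$$
Hence $\tau\mapsto F^2_{s,\tau}$ has $\alpha$-Hölder constant $C(t-s)^\alpha$ on $[s,t]$. So does the $L^1$-valued path $\tau\mapsto k_{s,\tau}^2$. Lemma 3.2 now bounds $F^3$ and $b$.

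The function $q_{s,t}(r,\cdot)$ vanishes for $r>t$. For $s\le r\le t$ it equals the oriented integral $1_{(0,r)}\int_{2r}^tk_{s,\tau}(r)^2\dot k_\tau\,d\tau$. In the cases $r<s$ and $s\le r\le t/2$, every $\tau$ that occurs satisfies $\tau-r\ge(\tau-s)/2$. These cases therefore contribute to $|q_{s,t}|_{1,2}$ at most
$$C\int_s^t\|k_{s,\tau}\|^2(\tau-s)^{\alpha-1}d\tau\le C(t-s)^{3\alpha}.$$
In the remaining case $t\le\tau\le2r$. The pointwise bound on $k$ and $\alpha<1/3$ give
$$\|q_{s,t}(r,\cdot)\|\le C\int_t^\infty(\tau-r)^{3\alpha-2}d\tau\le C(t-r)^{3\alpha-1},$$
whose integral over $[s,t]$ is $C(t-s)^{3\alpha}$. The bound on $z^\varepsilon$ follows from those on $b$ and $q$.

Each expression is multilinear in the occurrences of $k$. The estimates remain valid for distinct kernels, with the product of their norms $N_\alpha$ as a factor. Telescoping and Lemma 3.1 give the last claim. ∎

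Let $\mathbf X^\varepsilon$ consist of the iterated integrals of $X^\varepsilon$. Define
$$Z^\varepsilon_r=I_1(z^\varepsilon(r,\cdot)),\qquad\mathcal Z^\varepsilon_t=\int_0^tZ^\varepsilon_rdr,\qquad D^\varepsilon_t=\int_0^t\ell(a_r-\Lambda,Z^\varepsilon_r)dr,$$
where $a_rdr$ stands for $d\langle B\rangle_r$.

**Proposition 3.4** *As $\varepsilon\to0$,*
$$\mathbf X^\varepsilon-D^\varepsilon\to\hat{\mathbf X}\ \text{ in }\mathscr C^\beta,\qquad\mathcal Z^\varepsilon\to\mathcal Z\ \text{ in }C^{3\beta},$$
*in every norm $\|\cdot\|_p$. The limits are adapted, quasi-continuous and independent of $\rho$. If $H>1/3$, then $D^\varepsilon$ converges in $C^{3\beta}$ in the same sense.*

*Proof.* We omit the subscripts $s,t$. Apply Lemma 2.4 to $\dot X^\varepsilon_\tau=I_1(\dot k_\tau)$ and integrate over the simplex. This is legitimate because $\tau\mapsto\dot k_\tau$ is continuous in $L^2$. The first two levels are
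$$I_1(F^1),\qquad I_2(F^2)+\tfrac12\int F^1(r)^2a_rdr.$$
They are $O((t-s)^\alpha)$ and $O((t-s)^{2\alpha})$ in $\|\cdot\|_p$.

At the third level, the three contracted kernels are
$$F^3(r,r,v)=\tfrac12b(r,v),\qquad F^3(r,v,r)=F^1(r)F^2(r,v)-b(r,v),$$
$$F^3(v,r,r)=\tfrac12F^1(r)^2F^1(v)-F^1(r)F^2(r,v)+\tfrac12b(r,v).$$
By the Cauchy–Schwarz inequality, the terms without $b$ are $O((t-s)^{3\alpha})$ in $|\cdot|_{1,2}$. Since $a$ is bounded, their contributions have this order in $\|\cdot\|_p$, as does $I_3(F^3)$.

By (2.3), the terms with $b$ sum to $\int\ell(a_r,I_1(b(r,\cdot)))dr$. Split this according to $v>r$ or $v<r$, and use the stochastic Fubini theorem on the first part. We obtain
$$\int_0^1\ell\Big(\int_0^vb(r,v)a_rdr,\,dB_v\Big)+\int_0^1\ell\big(a_r,I_1(q(r,\cdot))\big)dr+\ell(\Lambda,\mathcal Z^\varepsilon_{s,t})+D^\varepsilon_{s,t}.\tag{3.1}$$
The first integrand is adapted. Hence the first three terms are bounded in $\|\cdot\|_p$ by constant multiples of $|b|_{2,1}$, $|q|_{1,2}$ and $|1_{s\le r\le t}z^\varepsilon|_{2,1}$, respectively.

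All these terms are linear in the functions of Lemma 3.3, so differences gain the factor $\varepsilon^{H-\alpha}$. Lemma 2.3(iii) and Kolmogorov's criterion, applied uniformly in $a$, give convergence and independence of $\rho$.

If $H>1/3$, choose $\theta\in(1/3,H)$. Then
$$\|z^\varepsilon(r,\cdot)\|\le N_\theta(k^\varepsilon)^3\int_r^{2r}(\tau-r)^{3\theta-2}d\tau\le C.$$
Thus $\|D^\varepsilon_{s,t}\|_p\le C(t-s)$, and differences gain the factor $\varepsilon^{H-\theta}$. So $D^\varepsilon$ converges.

For fixed $\varepsilon$, the lift $\mathbf X^\varepsilon$ is a continuous function of $\dot X^\varepsilon\in L^2(0,1)$. Also $\sup_r\|z^\varepsilon(r,\cdot)\|<\infty$, so $Z^\varepsilon\in M_G^2$. Hence $\mathcal Z^\varepsilon_t,D^\varepsilon_t\in L^1_G$, with increments $O(t-s)$ in every $\|\cdot\|_p$. Their piecewise linear interpolations therefore converge in $C^{3\beta}$ in capacity. Quasi-continuity follows from (Q1). ∎

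For $a\in\mathcal A_0$, the integral $D[a]=\int_0^\cdot\ell(a_r-\Lambda,d\mathcal Z_r[a])$ is a finite sum. Put
$$\mathbf X[a]=\hat{\mathbf X}[a]+D[a],\qquad x[a]=S(\mathbf X[a],u[a]).$$

**Theorem 3.5** (Existence of solutions) *Under Assumption 2.2 the following limits exist and do not depend on $\rho$.*

(i) *The solutions of the renormalized equations*
$$\dot x=f(x)u+\sum_ig_i(x)\dot X^{\varepsilon,i}-\frac12\sum_{i,j,k}(a^{ij}-\Lambda^{ij})Z^{\varepsilon,k}[g_i,[g_j,g_k]](x)$$
*converge in capacity, uniformly in $u\in\mathcal U$, to the quasi-continuous process $S(\hat{\mathbf X},u)$.*

(ii) *If $H>1/3$ or (1.1) holds, then $x^\varepsilon$ converges in capacity, uniformly in $u\in\mathcal U$, to a quasi-continuous process.*

(iii) *For each $a\in\mathcal A_0$, $x^\varepsilon[a]\to x[a]$ in probability.*

*Proof.* By Lemma 2.3(ii), the solution in (i) is $S(\mathbf X^\varepsilon-D^\varepsilon,u)$. Proposition 3.4 and Lemma 2.3(i) give (i). In (ii), either $\mathbf X^\varepsilon$ itself converges or the counterterm vanishes. For (iii), $\mathcal Z^\varepsilon\to\mathcal Z$ implies $D^\varepsilon[a]\to D[a]$. ∎

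**Remark 3.6** We call $x[a]$ the *classical solution* under the step volatility $a$. The bound on $|z^\varepsilon|_{2,1}$ shows that $D^\varepsilon$ also converges for every deterministic measurable $a$. The failure proved below is therefore caused by feedback from the noise to the volatility.

## §4 Drift ambiguity generated by volatility ambiguity

In this section $1/4<H\le1/3$, except in Theorem 4.4. Define
$$c_H=d_H^3(\tfrac12-H)\int_0^\infty y^{2H-1}(1+y)^{H-\frac32}dy,\qquad\phi_h(y)=\int_0^h(r+y)^{3H-\frac32}dr,$$
and
$$(\delta_h,\kappa_H)=\begin{cases}\big(h^{1-3H},\ c_H\|\phi_1\|_{L^2(0,\infty)}\big),&H<1/3,\\[2pt] \big((\log(e/h))^{-1/2},\ c_H\big),&H=1/3.\end{cases}$$
Note that $0<\kappa_H<\infty$ and that $\delta_h\to0$ as $h\to0$.

**Lemma 4.1** *There is a bounded function $\chi$ on $(0,1)$ with $\chi(1-)=c_H$ such that $\mathcal Z_{s,t}=I_1(\zeta_{s,t})$, where*
$$\zeta_{s,t}(v)=-\int_s^t1_{v<r}(r-v)^{3H-\frac32}\chi(v/r)dr.$$
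*Moreover $\|\zeta_{s,t}\|\le C(t-s)/\delta_{t-s}$.*

*Proof.* By Lemma 3.3, $z^\varepsilon$ is Cauchy for $|\cdot|_{2,1}$. By dominated convergence, its limit at $v<r$ is $\int_r^{2r}K_\tau(r)^2\dot K_\tau(v)d\tau$.

Substitute $\tau=r+(r-v)y$ and divide by $-(r-v)^{3H-3/2}$. By homogeneity, the result depends only on $v/r$. By (2.1), the integrand is at most $Cy^{2H-1}(1+y)^{H-3/2}$, and it tends to $d_H^3(\frac12-H)y^{2H-1}(1+y)^{H-3/2}$ as $v/r\to1$. This gives $\chi$.

Put $h=t-s$. Then $\zeta_{s,t}$ vanishes beyond $t$, is $O(h^{3H-1/2})$ everywhere, and is $O(h(s-v)^{3H-3/2})$ for $v<s$. Hence
$$\|\zeta_{s,t}\|^2\le Ch^{6H}+Ch^2\int_h^1y^{6H-3}dy\le Ch^2/\delta_h^2.\qquad∎$$

From now on $h\to0$ through the values $2^{-n}$, with $t_j=jh$ and $L=1/\log(1/h)$. For $t\in[t_j,t_{j+1})$ and $t_j\ge L$, put
$$\eta^h_t=-\|\phi_h\|_{L^2(0,L)}^{-1}\int_{t_j-L}^{t_j}\phi_h(t_j-v)dW_v,$$
and put $\eta^h=0$ on the earlier cells. This step process is a normalized forecast of the next increment of $\mathcal Z$. Since $\|\phi_h\|^2_{L^2(0,L)}=h^{6H}\int_0^{L/h}\phi_1^2$ and $\phi_1(y)\sim y^{3H-3/2}$ at infinity,
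$$c_H\delta_h\|\phi_h\|_{L^2(0,L)}\sim\kappa_Hh.\tag{4.1}$$

Let $N$ be a standard Gaussian vector in $\mathbb R^d$. For $t\ge L+h$, $\eta^h_t$ has the law of $N$. Also, $\eta^h_s$ and $\eta^h_t$ are independent when $|t-s|>L+h$. A variance computation therefore gives, for every Borel function $\psi$ of linear growth,
$$\int_s^t\psi(\eta^h_r)dr\to(t-s)E\psi(N)\quad\text{in }L^2(P).\tag{4.2}$$

We shall use the following interpolation fact repeatedly. If processes are bounded in probability in $C^\theta$ for some $\theta>3\beta$, and tend to zero in probability at each dyadic time, then they tend to zero in probability in $C^{3\beta}$.

**Lemma 4.2** (Averaging) *Let $a\in\mathcal A_0$. Let $\gamma^h$ be uniformly bounded step processes of mesh $h$ such that $a^h=a+\delta_h\gamma^h\in\mathcal A_0$. Put*
$$A^h_t=\kappa_H\int_0^t\ell(\gamma^h_r,a_r^{1/2}\eta^h_r)dr.$$
*Then the $\mathscr C^\beta$ distance between $\mathbf X[a^h]$ and $\mathbf X[a]+A^h$ tends to zero in probability.*

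*Proof.* By (Q2), $\hat{\mathbf X}[a^h]\to\hat{\mathbf X}[a]$ and $\int\ell(a-\Lambda,d\mathcal Z[a^h])\to D[a]$. It remains to compare $A^h$ with
$$R^h=\delta_h\int_0^\cdot\ell(\gamma^h_r,d\mathcal Z_r[a^h]).$$
In every $L^p$ we have $A^h_{s,t}=O(t-s)$. By Lemma 4.1, a full cell contributes $O(h)$ to $R^h$, and a part of a cell of length $y$ contributes $O(y^{3\alpha})$. Thus $R^h_{s,t}=O((t-s)^{3\alpha})$. By Kolmogorov's criterion and interpolation, it suffices to compare the two processes at a fixed dyadic time.

Write $\zeta_j=\zeta_{t_j,t_{j+1}}$. The $j$-th cell contributes to $R^h$ the term
$$\delta_h\,\ell\Big(\gamma^h_{t_j},\int_0^{t_{j+1}}\zeta_j(v)(a^h_v)^{1/2}dW_v\Big).$$
We make four reductions, measuring errors in $L^2(P)$.

1. Replacing $(a^h)^{1/2}$ by $a^{1/2}$ costs $O(h\delta_h)$ per cell, hence $O(\delta_h)$ in total.
2. The integrals over $[t_j,t_{j+1}]$ give martingale differences of size $O(h)$. Their sum is $O(h^{1/2})$.
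3. Discard the cells for which $t_j<\sqrt L$, or for which $[t_j-L,t_j]$ contains a point of the fixed grid of $a$. They contribute $O(\sqrt L)$ to both processes.
4. The integral over $[0,t_j-L]$ costs $o(h)$ per cell, uniformly in $j$, because
$$\int_0^{t_j-L}\zeta_j^2\,dv\le Ch^2\int_L^1y^{6H-3}dy=o(h^2/\delta_h^2).$$

For a remaining cell and $v\in[t_j-L,t_j]$, the matrix $a_v=a_{t_j}$ is $\mathcal F_{t_j-L}$-measurable. Also $1-v/r\le(L+h)/\sqrt L$ for $r$ in the cell, so
$$\zeta_j(v)=-(c_H+o(1))\phi_h(t_j-v)$$
uniformly. By (4.1), the cell contributes $h\kappa_H\ell(\gamma^h_{t_j},a_{t_j}^{1/2}\eta^h_{t_j})+o(h)$. Summing over $j$ proves the lemma. ∎

Let $\mathcal N$ be the set of all bounded progressive $\mathcal L$-valued processes, with no common bound imposed. For $a\in\mathcal A$ and $\nu\in\mathcal N$, let $\hat x[a,\nu]=S(\hat{\mathbf X}[a]+\int\nu,u[a])$. It solves
$$dx=\big(f(x)u+g_{\nu_t}(x)\big)dt+g(x)d\hat{\mathbf X}.$$

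**Theorem 4.3** (Drift ambiguity I) *Let Assumption 2.2 hold with $H\le1/3$. For every $a\in\mathcal A$ and $\nu\in\mathcal N$ there are $a^n\in\mathcal A_0$ such that $a^n\to a$ and $x[a^n]\to\hat x[a,\nu]$ in probability. Moreover, for every bounded continuous functional $\Psi$,*
$$\sup_{a\in\mathcal A_0}E\Psi(x[a])=\sup_{a\in\mathcal A}\ \sup_{\nu\in\mathcal N}E\Psi(\hat x[a,\nu]).\tag{4.3}$$

*Proof.* First let $D$ be an adapted $\mathcal L$-valued process with $D_0=0$ and paths in $C^\theta$, where $3\beta<\theta<1$. Let $\nu^h$ equal $h^{-1}D_{t_{j-1},t_j}$ on $[t_j,t_{j+1})$, and zero on the first cell. Then $\int\nu^h\to D$ uniformly with bounded $C^\theta$ norms, hence in $C^{3\beta}$. After truncation, $D$ is a limit in probability in $C^{3\beta}$ of integrals of step processes in $\mathcal N$.

This applies to $D[a]$ for $a\in\mathcal A_0$, and gives "$\le$" in (4.3).

Next let $a$ be an interior step process, and let $\nu\in\mathcal N$ be a step process. Using a linear right inverse, write $\nu=\sum_k\ell(\gamma_k,e_k)$ with bounded $\Sigma_0$-valued step processes $\gamma_k$. Set
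$$\gamma^h=\frac{\sqrt{\pi/2}}{\kappa_H}\sum_k\big\langle\operatorname{sgn}\eta^h,\,a^{-1/2}e_k\big\rangle\gamma_k,$$
where the sign is taken coordinatewise. For small $h$, $a^h=a+\delta_h\gamma^h$ lies in $\mathcal A_0$.

Put $M(y)=\sqrt{\pi/2}\,y(\operatorname{sgn}y)^\top$. Then
$$\dot A^h=\sum_k\ell\big(\gamma_k,a^{1/2}M(\eta^h)a^{-1/2}e_k\big),\qquad EM(N)=I.$$
Applying (4.2) on each interval where $a$ and the $\gamma_k$ are constant gives $A^h\to\int\nu$. By Lemma 4.2,
$$\mathbf X[a^h]\to\mathbf X[a]+\textstyle\int\nu\quad\text{in probability}.\tag{4.4}$$

For a general $\nu\in\mathcal N$, write $\hat{\mathbf X}[a]+\int\nu=\mathbf X[a]+(\int\nu-D[a])$. The first paragraph and (4.4) show that this is a limit of $\mathbf X[a^n]$ with $a^n\to a$. By density and (Q2), the same holds for every $a\in\mathcal A$.

Since also $u[a^n]\to u[a]$, Lemma 2.3 gives the first assertion. That assertion implies "$\ge$" in (4.3). ∎

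We can now state the main result.

**Theorem 4.4** (Sharp criterion) *Let Assumption 2.2 hold and fix $u\in\mathcal U$. The following are equivalent.*

(a) *$H>1/3$ or (1.1) holds.*

(b) *For every $x_0$, $x^\varepsilon$ converges in capacity.*

(c) *For every $x_0$, there is a quasi-continuous $\xi:\Omega\to C([0,1];\mathbb R^m)$ with $\xi[a]=x[a]$ a.s. for all $a\in\mathcal A_0$.*

(d) *For every $x_0$, the laws of $x[a]$, $a\in\mathcal A_0$, are tight.*

(e) *For every $x_0$ and every $a\in\mathcal A$, $x^\varepsilon[a]$ converges in law.*

*Moreover, if $H\le1/3$ and $g_w(x_0)\ne0$ for some $w\in\mathcal L$, then the set of $a$ for which $x^\varepsilon[a]$ converges in law is meagre in $\mathcal A$.*

*Proof.* Theorem 3.5, (Q1) and (Q2) give (a)⇒(b)⇒(c)⇒(d). Clearly (b)⇒(e).

Suppose that (a) fails, and take $x_0$ and $w\in\mathcal L$ with $g_w(x_0)\ne0$. After rescaling $w$, the time-one flow of $g_w$ takes $x_0$ to a point $y\ne x_0$.

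Fix $a\in\mathcal A$ and stretch $[0,1/n]$ to $[0,1]$. The stretched noise and control tend to zero, while the constant drift $nw$ becomes $w$. By Lemma 2.3, $\hat x[a,nw](1/n)\to y$ a.s. Theorem 4.3 therefore yields
$$a^n\in\mathcal A_0,\qquad a^n\to a,\qquad x[a^n](1/n)\to y\ \text{ in probability}.\tag{4.5}$$
All these paths start at $x_0$, so (d) fails.

Put $\theta=|y-x_0|\wedge1$. Let $\mathcal C_k$ be the set of $a\in\mathcal A$ such that
$$\big|E\Psi(x^\varepsilon[a])-E\Psi(x^{1/k}[a])\big|\le\theta/2$$
for all $\varepsilon\le1/k$ and all $1$-Lipschitz $\Psi$ with values in $[0,1]$. By (Q2), $\mathcal C_k$ is closed. Every $a$ for which $x^\varepsilon[a]$ converges in law belongs to some $\mathcal C_k$.

Suppose that $\mathcal C_k$ contains a neighbourhood of some $a$. Take $a^n$ as in (4.5), and put $\Psi_n(\omega)=|\omega(1/n)-x_0|\wedge1$. For large $n$, letting $\varepsilon\to0$ gives
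$$E\Psi_n(x[a^n])\le E\Psi_n(x^{1/k}[a^n])+\theta/2.$$
The left side tends to $\theta$. The right side tends to $\theta/2$, because $x^{1/k}[a^n]\to x^{1/k}[a]$ in probability. This contradiction shows that each $\mathcal C_k$ is nowhere dense. The last assertion follows, and (e) fails by Baire's theorem. ∎

If $\Sigma$ has nonempty interior, as a nondegenerate band in [9] does, then (1.1) says that every $[g_i,[g_j,g_k]]$ vanishes. Indeed, (1.1) then makes this bracket totally antisymmetric in $i,j,k$, and the Jacobi identity forces it to be zero.

We next let the ambiguity shrink. Let $\Gamma$ be a nonempty compact convex set of symmetric matrices with $\Lambda+\delta\Gamma\subset\Sigma$ for small $\delta>0$. Let $\mathcal A^h$ consist of the step processes of mesh $h$ with values in $\Lambda+\delta_h\Gamma$. Define
$$\Theta=\big\{\kappa_HE\,\ell(\psi(N),\Lambda^{1/2}N):\ \psi:\mathbb R^d\to\Gamma\text{ Borel}\big\}\subset\mathcal L.$$
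This set is convex and contains $0$. It is compact by weak compactness in $L^2$. By measurable selection, its support function is $p\mapsto E\sigma(p,N)$, where
$$\sigma(p,y)=\kappa_H\max_{\gamma\in\Gamma}\langle p,\ell(\gamma,\Lambda^{1/2}y)\rangle.$$

**Theorem 4.5** (Drift ambiguity II) *Let Assumption 2.2 hold with $H\le1/3$. For every bounded Lipschitz functional $\Psi$,*
$$\lim_{h=2^{-n}\to0}\ \sup_{a\in\mathcal A^h}E\Psi(x[a])=\sup_{\nu\in\mathcal N,\ \nu_t\in\Theta}E\Psi(\hat x[\Lambda,\nu]).$$

On the right, the noise is a classical fractional Brownian motion with known covariance $\Lambda$. Only the drift is ambiguous.

*Proof.* For the lower bound it suffices, by density, to consider a step process $\nu$ with finitely many values in $\Theta$. For each value $w$ choose a function $\psi_w$ representing it, and put $\gamma^h_t=\psi_{\nu_t}(\eta^h_t)$. By (4.2), $A^h\to\int\nu$. Lemma 4.2 with $a\equiv\Lambda$ gives $x[\Lambda+\delta_h\gamma^h]\to\hat x[\Lambda,\nu]$ in probability.

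For the upper bound, take any $a^h=\Lambda+\delta_h\gamma^h\in\mathcal A^h$. For $s<t$,
$$\operatorname{dist}\Big(\frac{A^h_{s,t}}{t-s},\Theta\Big)\le\sup_{|p|\le1}\Big(\frac1{t-s}\int_s^t\sigma(p,\eta^h_r)dr-E\sigma(p,N)\Big).$$
The function $\sigma(\cdot,y)$ has Lipschitz constant $C|y|$. Hence the right side tends to zero in probability, by (4.2) applied to a finite net of values of $p$.

Fix an integer $M$. Let $\nu^{h,M}$ vanish on $[0,1/M)$. On $[j/M,(j+1)/M)$, let it be the point of $\Theta$ nearest to $MA^h_{(j-1)/M,\,j/M}$. This process is adapted and $\Theta$-valued, and
$$\int_0^{(j+1)/M}\nu^{h,M}_rdr-A^h_{j/M}\to0\quad\text{in probability as }h\to0.$$
Both $A^h$ and $\int\nu^{h,M}$ are bounded in probability in every $C^\theta$ with $\theta<1$, uniformly in $h$ and $M$. Their difference therefore tends to zero in probability in $C^{3\beta}$, as first $h\to0$ and then $M\to\infty$.

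By Lemmas 4.2 and 2.3(i), $E\Psi(x[a^h])-E\Psi(\hat x[\Lambda,\nu^{h,M}])\to0$ in the same iterated limit. This gives the upper bound. ∎

## §5 Optimal stochastic control

We now consider a conservative controller, as in [9].

**Problem 5.1** Let $\Phi_1:\mathbf U\to\mathbb R$ be continuous, and let $\Phi_2:\mathbb R^m\to\mathbb R$ be bounded and Lipschitz. Find $V=\inf_{u\in\mathcal U}J(u)$, where
$$J(u)=\sup_{a\in\mathcal A_0}E\Big[\int_0^1\Phi_1(u[a](t))dt+\Phi_2(x[a](1))\Big].$$
The corresponding cost for smoothed noise is $J^\varepsilon(u)=\hat{\mathbb E}\big[\int_0^1\Phi_1(u(t))dt+\Phi_2(x^\varepsilon(1))\big]$.

**Theorem 5.2** *Let Assumption 2.2 hold.*

(i) *If $H>1/3$ or (1.1) holds, then $J(u)$ is the G-expectation of the cost of the solution in Theorem 3.5(ii). Moreover $J^\varepsilon\to J$ uniformly on $\mathcal U$, so $\inf_uJ^\varepsilon(u)\to V$.*

(ii) *Suppose that $H\le1/3$ and that the Lie algebra generated by $\{g_w:w\in\mathcal L\}$ spans $\mathbb R^m$ at every point. Then for every $u\in\mathcal U$,*
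$$\lim_{\varepsilon\to0}J^\varepsilon(u)=J(u)=\hat{\mathbb E}\Big[\int_0^1\Phi_1(u(t))dt\Big]+\sup_{\mathbb R^m}\Phi_2.$$
*In particular $V=\min\Phi_1+\sup\Phi_2$, whatever $x_0$ and $f$ are.*

*Proof.* Part (i) follows from Theorem 3.5, (Q2) and the density of $\mathcal A_0$.

In (ii), the right side bounds $J^\varepsilon(u)$ from above, and $\liminf J^\varepsilon(u)\ge J(u)$ by Theorem 3.5(iii). It remains to bound $J(u)$ from below. By Theorem 4.3 and (Q2), it suffices to show that for every $a\in\mathcal A$ and $y\in\mathbb R^m$, some $\nu\in\mathcal N$ brings $\hat x[a,\nu](1)$ arbitrarily close to $y$ in probability.

Fix $\epsilon>0$ and a closed ball that contains the path $\hat x[a,0]$ with probability at least $1-\epsilon$. By the Chow–Rashevskii theorem, every point can be steered to $y$ in unit time along $\dot z=g_{w(t)}(z)$, with $w$ piecewise constant and $\mathcal L$-valued. By compactness, there are a finite Borel partition $(E_i)$ of the ball and controls $w_i$ that steer $E_i$ to within $\epsilon$ of $y$.

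For $t\ge1-1/n$, put $\nu_t=nw_i(nt-n+1)$ on the event $\{\hat x[a,0](1-1/n)\in E_i\}$. Otherwise put $\nu_t=0$. Stretch $[1-1/n,1]$ to unit length and apply Lemma 2.3. For large $n$ this gives
$$P\big(|\hat x[a,\nu](1)-y|>2\epsilon\big)\le2\epsilon.\qquad∎$$

**Example 5.3** A scalar state driven by two noises.

Let $\Sigma=\{\gamma:\underline\sigma^2I\le\gamma\le\bar\sigma^2I\}$ with $0<\underline\sigma<1<\bar\sigma$, and consider
$$dx=u\,dt+\sin x\,dB^{H,1}+\cos x\,dB^{H,2}.$$
Here $[g_1,g_2]=-1$, so
$$g_{\ell(\gamma,z)}(x)=\tfrac12(\cos x,-\sin x)\,\gamma\,(z^2,-z^1)^\top.$$
These fields span $\mathbb R$ at every point. For $1/3<H<1/2$ the equation is well posed. For $1/4<H\le1/3$, Theorem 5.2 gives
$$\hat{\mathbb E}[\Phi_2(x^\varepsilon(1))]\to\sup\Phi_2,$$
however narrow the volatility band is.

In the latter range, take $\Lambda=I$ and $\Gamma=\{\gamma:-I\le\gamma\le I\}$ in Theorem 4.5. We have $\max_{\gamma\in\Gamma}\langle p,\gamma z\rangle=|p||z|$ and $E|N|=\sqrt{\pi/2}$. The limiting additional drifts are therefore exactly
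$$\mu^1_t\cos x-\mu^2_t\sin x,\qquad|\mu_t|\le\kappa:=\kappa_H\sqrt{\pi/8}.$$
At each state the drift is known only up to the interval $[-\kappa,\kappa]$, as in the $\kappa$-ignorance model of [5].

## §6 Conclusion

Firstly, for smooth bounded coefficients and $1/4<H<1/2$, we have determined which equations driven by fractional G-Brownian motion are well posed. This answers the question of [9] in that range. Unless (1.1) holds, volatility ambiguity raises the critical index from $1/4$ to $1/3$, and $H=1/3$ is itself ill posed.

Secondly, for $1/4<H\le1/3$, volatility ambiguity and drift ambiguity cannot in general be modelled separately. A fixed band produces unbounded drift ambiguity along the brackets, and a critically shrinking band produces the set $\Theta$. The renormalized equation of Theorem 3.5(i) is the well-posed alternative.

Finally, we have not treated $H\le1/4$ or controls in the noise coefficient. A dynamic programming equation for the well-posed problem, which must carry the past of the noise as a state variable, also remains to be derived.

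## References

[1] E. Alòs, O. Mazet, D. Nualart, Stochastic calculus with respect to Gaussian processes, *Ann. Probab.* 29 (2001).

[2] F. Biagini, A. Mazzon, K. Oberpriller, Multi-dimensional fractional Brownian motion in the G-setting, *J. Math. Anal. Appl.* 548 (2025), 129364.

[3] Y. Bruned, I. Chevyrev, P. Friz, R. Preiß, A rough path perspective on renormalization, *J. Funct. Anal.* 277 (2019).

[4] W. Chen, Fractional G-white noise theory, wavelet decomposition for fractional G-Brownian motion, and bid-ask pricing application to finance under uncertainty, arXiv:1306.4070.

[5] Z. Chen, L. Epstein, Ambiguity, risk, and asset returns in continuous time, *Econometrica* 70 (2002).

[6] L. Coutin, Z. Qian, Stochastic analysis, rough path analysis and fractional Brownian motions, *Probab. Theory Related Fields* 122 (2002).

[7] L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, *Potential Anal.* 34 (2011).

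[8] L. Epstein, S. Ji, Ambiguous volatility, possibility and utility in continuous time, *J. Math. Econom.* 50 (2014).

[9] W. Fei, C. Fei, Optimal stochastic control and optimal consumption and portfolio with G-Brownian motion, arXiv:1309.0209.

[10] P. Friz, H. Oberhauser, Rough path limits of the Wong–Zakai type with a modified drift term, *J. Funct. Anal.* 256 (2009).

[11] P. Friz, N. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[12] X. Geng, Z. Qian, D. Yang, G-Brownian motion as rough paths and differential equations driven by G-Brownian motion, arXiv:1306.2021.

[13] M. Hairer, Renormalisation in the presence of variance blowup, arXiv:2401.10868.

[14] D. Nualart, S. Tindel, A construction of the rough path above fractional Brownian motion using Volterra's representation, *Ann. Probab.* 39 (2011), 1061–1096.

[15] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*, Springer, 2019.

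[16] S. Peng, H. Zhang, Wong–Zakai approximation for SDEs driven by G-Brownian motion, arXiv:1511.00206.

[17] H. Sussmann, Limits of the Wong–Zakai type with a modified drift term, in *Stochastic Analysis*, Academic Press, 1991.
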